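# Minimax Theorems for Canonical Policies and Return Distributions in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Two runs of a reinforcement learning algorithm can both be nearly optimal and still behave differently. Vanishing entropy regularization singles out a canonical optimal policy, but does not say how much data independent runs need before they agree. We determine this amount up to logarithmic factors, over all ways of selecting a policy and with no gap assumption. With $S$ states and effective horizon $H$, the number of samples per state-action pair needed for $\epsilon$-optimality and agreement to within $\delta$ is $\tilde\Theta(BH^3/(\epsilon\delta)^2)$. Here $B=1$ for return distributions, $B=\min\{S,H\}$ for laws of whole episodes, and $B=S$ for exactly replicable policies. The upper bounds follow from one information inequality, which makes the cost of agreement proportional to the amount of behavior observed. Our canonical policy has the same limit as the temperature decoupling gambit. The gambit itself, like ordinary entropy regularization, needs $\Omega(H^5/(\epsilon\delta)^2)$ samples even for its return distribution.

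## 1 Introduction

The objective of reinforcement learning (RL) does not determine behavior. A Markov decision process (MDP) may have many optimal or nearly optimal policies, with different trajectories and different risks. Sampling noise usually decides which of them is learned, so a safety analysis of one training run may say little about the next.

Jhaveri, Wiltzer, Shafto, Bellemare and Meger [1] address this with their temperature decoupling gambit. They show that suitable Boltzmann–Gibbs policies converge, along with their return distributions, to a reference policy restricted to the optimal actions. They leave open how to quantify this convergence. The limit is discontinuous in the MDP, so it cannot be learned at a uniform rate. The quantitative question is therefore how many samples it takes to learn a canonical *$\epsilon$-optimal* behavior, and whether entropy regularization is the right way to select one.

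We answer both parts. Let $H=(1-\gamma)^{-1}$, and suppose that two runs each receive $n$ independent transitions from every state-action pair. Theorem 4.1 gives the least $n$ for which both runs can be $\epsilon$-optimal and agree to within $\delta$.

| What must agree | Minimax $n$, up to logarithms |
|---|---|
| Return distributions, in normalized Wasserstein distance | $H^3/(\epsilon\delta)^2$ |
| Laws of episodes, in total variation | $\min\{S,H\}\,H^3/(\epsilon\delta)^2$ |
| The policies themselves, given a shared seed | $S\,H^3/(\epsilon\delta)^2$ |

The last row settles the sample complexity of *replicable* RL in this sampling model. With $A$ actions, the bound of Karbasi et al. [2] is $\tilde O(SAH^5/(\epsilon\delta)^2)$ per pair. Hopkins et al. [3] found the right dependence on $S$ and $A$, but not on the horizon.

One algorithm underlies all three upper bounds. It reads its data through noisy yes-or-no tests, and answers each test on a batch picked at random from $K$ batches. We prove that an observer who learns $B$ bits about the run learns at most $B/(2K)$ bits about the data, however many adaptive tests were made. An episode reveals about $H$ bits, whatever the size of the state space.

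As $\epsilon\to0$, the behavior that this algorithm selects converges to the limit identified in [1]. The gambit's own route to that limit costs more by a factor of at least $H^2$ for return distributions, up to logarithms (Theorem 4.3).

## 2 Preliminaries

We write $\mathrm{TV}$ for total variation distance, $\mathrm{KL}$ for relative entropy, $I$ for mutual information, and $\mathcal W_1$ for the 1-Wasserstein distance. Logarithms are natural. The letters $c,C$ denote positive absolute constants. For a probability measure $\lambda$, we write $\lambda f$ and $\mathrm{sd}_\lambda(f)$ for the mean and standard deviation of $f$.

### 2.1 Markov Decision Processes and Reinforcement Learning

An MDP has a set $\mathsf X$ of $S$ states, a set $\mathsf A$ of $A\ge2$ actions, a transition kernel $P$, a reward $r:\mathsf X\times\mathsf A\to[0,1]$, a discount $\gamma\in(0,1)$, and an initial law $\nu_0$. Policies may be randomized and history-dependent.

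The *return distribution* $\eta^\pi$ is the law of $\sum_{t\ge0}\gamma^tr(X_t,A_t)$. Its mean is $J(\pi)$, and $J^\star=\max_\pi J(\pi)$. An *episode* is the sequence $(X_0,A_0,\dots,X_L,A_L)$, where $L$ is independent of everything else and $\Pr(L\ge t)=\gamma^t$. It contains $H$ actions on average, and we denote its law by $\mathbb P^\pi$. The law of $(X_L,A_L)$ is the *occupancy measure* of $\pi$.

Let $v^\star,q^\star$ be the optimal value functions and let $\Delta(x,a)=v^\star(x)-q^\star(x,a)$. Telescoping gives

$$J^\star-J(\pi)=\mathbb E^\pi\sum_{t\le L}\Delta(X_t,A_t).\tag{1}$$

The smallest positive value of $\Delta$ is $\Delta_{\min}$, taken to be infinite if there is none.

### 2.2 Entropy-Regularized Reinforcement Learning

Fix a stationary reference policy $\pi^{\rm ref}$ of full support. For $\sigma>0$, let $q^\star_\sigma$ solve

$$q(x,a)=r(x,a)+\gamma\sum_{x'}P_{x,a}(x')\,\sigma\log\sum_{a'}\pi^{\rm ref}_{x'}(a')e^{q(x',a')/\sigma},$$

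and let $q^\star_0=q^\star$. Define $\pi^{\tau,\sigma}_x(a)\propto\pi^{\rm ref}_x(a)e^{q^\star_\sigma(x,a)/\tau}$. Ordinary entropy regularization takes $\sigma=\tau$. The gambit of [1] takes $\sigma/\tau\to0$ as $\tau\to0$.

A *filter* $N$ assigns a nonempty set of actions to each state. We write $\pi^N$ for the policy that plays $\pi^{\rm ref}_x$ conditioned on $N(x)$. If $N^\star(x)$ is the set of optimal actions, the limit of the gambit is $\pi^{\rm ref,\star}:=\pi^{N^\star}$.

### 2.3 Reproducible Learning

A dataset $D$ of size $n\geq1$ consists of $n$ independent draws from each $P_{x,a}$. This is the generative model with parallel sampling. A *learner* knows everything except $P$, and maps $D$ and a random seed $\xi$ to a policy $\mathcal L(D,\xi)$. We compare policies, in the true MDP, by

$$d_{\rm ret}(\pi,\pi')=\frac{\mathcal W_1(\eta^\pi,\eta^{\pi'})}{H},\qquad d_{\rm ep}(\pi,\pi')=\mathrm{TV}(\mathbb P^\pi,\mathbb P^{\pi'}),\qquad d_{\rm id}(\pi,\pi')=\mathbf 1[\pi\ne\pi'].$$

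**Definition 2.1.** A learner is *$(\epsilon,\delta)$-reproducible in $d$* if, for every $P$ and for independent datasets $D,D'$,

$$\mathbb E\big[J^\star-J(\mathcal L(D,\xi))\big]\le\epsilon\qquad\text{and}\qquad\mathbb E\,d\big(\mathcal L(D,\xi),\mathcal L(D',\xi)\big)\le\delta.$$

We let $n_d$ be the least $n$ for which such a learner exists for every $r$ and $\nu_0$.

For $d_{\rm id}$, the second condition is replicability in the sense of [4]. Our upper bounds for the other two distances do not need a shared seed. A learner that comes within expected distance $\delta/2$ of some target determined by the MDP satisfies the second condition. Lower bounds on $n_d$ therefore cover every rule for selecting such a target.

## 3 Convergence to a Canonical Policy: Bitwise Resampling

The main results of this section are Theorem 3.2, which bounds how much any observation depends on the data, and Theorem 3.5, which applies this bound to RL.

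**Definition 3.1.** A *bit learner* has a fixed list of sources $\lambda_1,\dots,\lambda_T$, which are probability measures on standard Borel spaces, and measurable tests $\varphi_t$ with values in $\{0,1\}$. With *multiplicity* $K$, its data is $D=(D_1,\dots,D_T)$, where the blocks $D_t=(Z_{t,1},\dots,Z_{t,K})\sim\lambda_t^{\otimes K}$ are independent.

In round $t$, it picks $k$ uniformly from $\{1,\dots,K\}$, evaluates $\varphi_t(Y_{<t},Z_{t,k})$, and flips the result with probability $1/4$ to obtain $Y_t$. Its output is a function of $Y=(Y_1,\dots,Y_T)$.

In our application, each source is a batch of transitions from one state-action pair. Averaged over the data, $Z_{t,k}$ is a fresh draw from $\lambda_t$. Thus the law of $Y$ does not depend on $K$. What changes with $K$ is the law of $Y$ *given* $D$.

**Theorem 3.2.** *Let $W$ be any random variable that is conditionally independent of $D$ given $Y$. Then*

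$$I(W;D)\le\frac{I(W;Y)}{2K},\qquad\text{and hence}\qquad\mathbb E\,\mathrm{TV}\big(\mathrm{law}(W\mid D),\mathrm{law}(W)\big)\le\frac12\sqrt{\frac{I(W;Y)}{K}}.$$

The number of rounds does not appear. The transcript as a whole may depend heavily on the data, and the output may be a discontinuous function of it. Even so, every short observation of the output has nearly the same law for most datasets.

Bit learners can estimate means with only logarithmic overhead.

**Lemma 3.3.** *Let $f$ take values in $[0,u]$, let $m\ge2$, and let $\beta\in(0,1)$. In a fixed number $O(\log m\cdot\log(m/\beta))$ of rounds with source $\lambda^{\otimes m}$, a bit learner can compute a number $\mathsf{Low}_\lambda(f,u,m)$ such that, with probability at least $1-\beta$,*

$$0\le\lambda f-\mathsf{Low}_\lambda(f,u,m)\le24\Big(\frac{\mathrm{sd}_\lambda(f)}{\sqrt m}+\frac um\Big).\tag{2}$$

So Theorem 3.2 applies to any algorithm that uses its data only through approximate expectations, that is, to any statistical query algorithm [5]. Variance-reduced value iteration [6] is of this kind. We extend it so that it keeps all optimal actions when it can certify that doing so is safe.

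**Theorem 3.4.** *Let $\epsilon\in(0,1]$ and $\beta\in(0,1)$. There is a bit learner that uses $Kn_0$ samples per pair, where*

$$n_0=O\Big(\frac{H^3}{\epsilon^2}\log^3\frac{2SAH}{\epsilon\beta}\Big),$$

*and outputs a filter $N$. With probability at least $1-\beta$, every policy supported on $N$ is $\epsilon/2$-optimal from every state, and $N=N^\star$ if $\Delta_{\min}>\epsilon$.*

Take $\beta=\epsilon/(2H)$. The *learned policy* $\hat\pi_D$ begins each episode by running this learner on the stored data with fresh coins, and then follows $\pi^N$. One such run takes $\tilde O(SAH^3/\epsilon^2)$ arithmetic operations. The *canonical policy* $\bar\pi^\epsilon$ instead draws $N$ from its unconditional law. For a given reference policy, it depends only on the MDP and $\epsilon$.

**Theorem 3.5.** *In every MDP, $\bar\pi^\epsilon$ is $\epsilon$-optimal from every state, $\mathbb E\,J(\hat\pi_D)=J(\bar\pi^\epsilon)$, and*

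$$\mathbb E\,d_{\rm ret}(\hat\pi_D,\bar\pi^\epsilon)\le\frac1{2\sqrt K},\qquad\mathbb E\,d_{\rm ep}(\hat\pi_D,\bar\pi^\epsilon)\le\frac12\sqrt{\frac{H\log A}{K}}.$$

*If $\epsilon<\Delta_{\min}$, then $\bar\pi^\epsilon$ is within $\epsilon/(2H)$ of $\pi^{\rm ref,\star}$ in both distances.*

In particular, Monte Carlo rollouts of $\hat\pi_D$ estimate the canonical return distribution. Rollouts also let us discard the data and keep an ordinary stationary policy.

**Corollary 3.6.** *Let $\epsilon,\delta\in(0,1]$. Each MDP has a stationary $\epsilon$-optimal policy $\tilde\pi^\epsilon$, independent of $\delta$, with the following property. Using $\tilde O(SAH^4/(\epsilon\delta)^2)$ transitions in expectation, including rollouts, an algorithm running in expected polynomial time outputs a stationary $\hat\pi$ with $\mathbb E\,d_{\rm ep}(\hat\pi,\tilde\pi^\epsilon)\le\delta$ and $\mathbb E\,J(\hat\pi)\ge J^\star-2\epsilon$.*

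The same rates hold on continuous state spaces under the anchor condition of Yang and Wang [7].

**Corollary 3.7.** *Let $\mathsf X$ be a Borel space and $\mathsf A$ be finite. Suppose that $P_{x,a}=\sum_{j\le M}c_j(x,a)P_j$, with known measurable convex weights $c_j$. Then Theorems 3.4 and 3.5 hold with $Kn_0$ samples from each $P_j$, and with $M$ in place of $SA$ in $n_0$.*

### 3.1 Demonstration

Consider $m$ consecutive decisions between tied actions, each settled by one test with a fair outcome. Ordinary bagging [8] trains $K$ complete policies and follows a random one. That is enough to stabilize the return distribution. But the bag contains at most $K$ of the $2^m$ action sequences, so two independent bags have nearly disjoint behaviors unless $K$ is exponential in $m$.

Bitwise resampling picks a new batch for each test. Given $D$, the decisions are independent with biases of order $K^{-1/2}$, and $K\gg m$ suffices. Theorem 3.2 says that this remains true when the decisions come out of a long adaptive computation.

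## 4 The Minimax Cost of Reproducibility

We now show that no selection rule improves on bitwise resampling by more than logarithmic factors, and that Boltzmann–Gibbs policies do worse.

### 4.1 Matching Bounds

Set $B_{\rm ret}=1$, $B_{\rm ep}=\min\{S,H\}$ and $B_{\rm id}=S$.

**Theorem 4.1.** *Let $S\ge6$, $A\ge2$, $H\ge C$, $\delta\le c$ and $\epsilon\le\min\{1,\,cH/\sqrt{\log(S/\delta)}\}$. For each of the three distances,*

$$c\,\frac{B_dH^3}{\epsilon^2\delta^2}\ \le\ n_d\ \le\ C\,\frac{B_dH^3}{\epsilon^2\delta^2}\,\log^4\frac{SAH}{\epsilon}.$$

For the lower bound, we build MDPs in which good behavior reveals the signs of $m\asymp B_d$ unknown parameters. The next lemma says that any rule for guessing $m$ signs is sensitive to noise, by a factor $\sqrt m$ more than a rule for one sign. From now on, $b=10^{-3}$.

**Lemma 4.2.** *Let $Q$ be a probability kernel from $\mathbb R^m$ to $\{\pm1\}^m$. Suppose that $\Pr(\langle\omega,U\rangle\ge bm)\ge19/20$ when $U$ is standard Gaussian and $\omega\sim Q_U$. Let $U,U'$ be standard Gaussian vectors that are jointly Gaussian with cross-covariance $\cos\alpha$ times the identity, where $0<\alpha\le1/(2\sqrt m)$. Then*

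$$\mathbb E\,\mathrm{TV}(Q_U,Q_{U'})\ge\frac b{30}\,\alpha\sqrt m.$$

### 4.2 The Cost of Vanishing Temperature

**Theorem 4.3.** *Let $\pi^{\rm ref}$ be uniform, $H\ge40$, $\epsilon\le1$ and $\delta\le1/2000$. Fix any $\tau>0$ and $\sigma\ge0$ for which $\pi^{\tau,\sigma}$ is $\epsilon$-optimal in every MDP with four states, two actions and discount $\gamma$. Let $d$ be $d_{\rm ret}$ or $d_{\rm ep}$. Any learner whose output satisfies $\mathbb E\,d(\hat\pi,\pi^{\tau,\sigma})\le\delta$ in all these MDPs needs*

$$n\ge c\,\frac{H^5}{\epsilon^2\delta^2}.$$

A mistake that recurs at every step forces $\tau\lesssim\epsilon/H$. The same temperature is then applied to decisions made only once, for which a temperature of order $\epsilon$ would have been enough. This amplifies their estimation error by an unnecessary factor $H$, whatever the choice of $\sigma$.

## 5 Related Work

Our question comes from [1]. Without reproducibility, the minimax sample size per pair is $\tilde\Theta(H^3/\epsilon^2)$ [6, 9]; see [10] for recent sharp results. The sample complexity of the KL-regularized objective is studied in [11], and that of evaluating a fixed policy's return distribution in [12]. Those works fix the target in advance, while Theorem 4.1 optimizes over targets.

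Replicability was defined in [4] and brought to RL in [2, 13]. Besides the bound quoted in the introduction, Karbasi et al. [2] obtain statewise agreement of softmax policies from $\tilde O(H^5/(\epsilon\delta)^2)$ samples per pair. They also prove a larger lower bound for a restricted class of algorithms. Hopkins et al. [3] obtain total sample size $\tilde\Theta(S^2A)$ under parallel sampling for finite-horizon MDPs, with unmatched powers of the horizon. They also treat online exploration, which we do not. The passage from total variation to exact agreement by correlated sampling [14] is standard [15, 16].

Theorem 3.2 is a strong data processing inequality, and its proof adapts the classical tensorization argument [17, 18] to adaptively chosen tests. Blanc [19] uses subsampling to bound the information in an entire transcript, at a cost that grows with the number of queries. The idea that only exposed predictions need to be stable appears in [20].

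The solver in Theorem 3.4 and its monotonicity argument are due to Sidford et al. [6], and the total variance bound is due to Azar et al. [9]. The link between replicability and isoperimetry is from [21]. The rotation argument in Lemma 4.2 is from Kindler and O'Donnell [22].

## 6 Discussion

Making near-optimal behavior reproducible multiplies the usual sample size by $B/\delta^2$, where $B$ measures how much behavior is compared. For return distributions and episodes, the sample size per pair stays bounded, up to logarithms, as the state space grows.

Several limitations remain. The upper bounds assume $\epsilon\le1$. The lower bounds concern parallel sampling, and a learner that allocates samples adaptively may do better. Our learner for $d_{\rm id}$ uses correlated sampling over all deterministic policies, which takes exponential time. Finally, for $\epsilon\geq\Delta_{\min}$ our canonical policy is defined by an algorithm. We do not know whether a simple variational principle attains the same rates.

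## A Proofs for Section 3

### Proof of Theorem 3.2

**Step 1: one round.** Condition on $Y_{<t}$ throughout this step. The block $D_t$ still has law $\lambda_t^{\otimes K}$. Let $a$ be the mean of the test under $\lambda_t$, and set

$$g(D_t):=\Pr(Y_t=1\mid D_t)=\frac14+\frac1{2K}\sum_k\varphi_t(Y_{<t},Z_{t,k}),\qquad p:=\mathbb Eg.$$

With $z=a(1-a)/4\le1/16$, we have $\operatorname{Var}g=z/K$ and $p(1-p)=3/16+z$. Since $z\le(3/16+z)^2$ on $[0,1/16]$, it follows that $\operatorname{Var}g\le p^2(1-p)^2/K$.

Let $p_W=\Pr(Y_t=1\mid W)$. The block $D_t$ is used only in round $t$, so $D_t\to Y_t\to W$ is a Markov chain. By Bayes' rule, the density of $D_t$ given $W$, relative to its prior, is

$$p_W\frac gp+(1-p_W)\frac{1-g}{1-p}=1+\frac{(p_W-p)(g-p)}{p(1-p)}.$$

Bounding $\mathrm{KL}$ by the $\chi^2$-divergence and then using Pinsker's inequality,

$$\mathrm{KL}\big(\mathrm{law}(D_t\mid W)\,\|\,\mathrm{law}(D_t)\big)\le\frac{(p_W-p)^2}K\le\frac1{2K}\mathrm{KL}\big(\mathrm{Ber}(p_W)\,\|\,\mathrm{Ber}(p)\big).$$

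Averaging over $W$ and $Y_{<t}$ gives

$$I(W;D_t\mid Y_{<t})\le\frac1{2K}I(W;Y_t\mid Y_{<t}).\tag{3}$$

**Step 2: all rounds.** The pair $(D_t,W)$ is generated from $Y_{<t}$ and fresh randomness. It is therefore conditionally independent of $D_{<t}$ given $Y_{<t}$. Also, $D_t$ is independent of $Y_{<t}$. Hence

$$I(W;D_t\mid D_{<t})\le I(W,Y_{<t},D_{<t};D_t)=I(W,Y_{<t};D_t)=I(W;D_t\mid Y_{<t}).$$

Insert (3), sum over $t$, and apply the chain rule on both sides. This proves the first claim. The second follows from Pinsker's and Jensen's inequalities, since $I(W;D)=\mathbb E\,\mathrm{KL}(\mathrm{law}(W\mid D)\,\|\,\mathrm{law}(W))$. ∎

### Proof of Lemma 3.3

Let $\bar f$ and $\hat s^2$ be the sample mean and unbiased sample variance of a batch. The empirical Bernstein inequality [23, Theorem 4] states that, with probability at least $1-p$,

$$\bar f-\lambda f\le\hat s\sqrt{\frac{2\log(2/p)}m}+\frac{7u\log(2/p)}{3(m-1)}.$$

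With $p=1/30$, the statistic $\Lambda=\bar f-3\hat s/\sqrt m-20u/m$ is at most $\lambda f$ on this event. By Markov's inequality for the squares, each of the bounds $|\bar f-\lambda f|\le6\,\mathrm{sd}_\lambda(f)/\sqrt m$ and $\hat s\le6\,\mathrm{sd}_\lambda(f)$ fails with probability at most $1/36$. So, with probability at least $0.9$,

$$\lambda f-w\le\Lambda\le\lambda f,\qquad w:=24\,\mathrm{sd}_\lambda(f)/\sqrt m+20u/m.$$

Now bisect, starting from $[l,h]=[0,u]$. At the midpoint $z$, run the test $\mathbf 1[\Lambda\ge z]$ for $R$ rounds. Set $l=z$ if the majority of the bits are $1$, and $h=z$ otherwise.

If $z>\lambda f$, each bit is $0$ with probability at least $0.7$. If $z\le\lambda f-w$, each bit is $1$ with probability at least $0.7$. By Hoeffding's inequality, a step preserves the two conditions $l\le\lambda f$ and $h\ge\lambda f-w$ with probability at least $1-e^{-0.08R}$.

After $\lceil\log_2m\rceil$ steps we have $h-l\le u/m$, and we return $l$. Taking $R=O(\log(m/\beta))$ gives (2). ∎

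### Proof of Theorem 3.4

Set $\epsilon'=\epsilon/8$, $m_0=\lceil10^6H^3/\epsilon'^2\rceil$ and $m_1=\lceil10^6H^2\rceil$. Every call to $\mathsf{Low}$ below is made at every pair $(x,a)$, with $\lambda=P_{x,a}$, so the list of sources is fixed. Arguments are clipped to their stated range, which has no effect as long as all earlier calls satisfy (2).

There are $O(SAH\log(2H/\epsilon))$ calls. We divide the failure probability $\beta$ among them and work on the event that all satisfy (2).

**Step 1: a solver.** We compute a function $v$ and a deterministic stationary policy $\pi$ with

$$v^\star-\epsilon'\le v\le v^\pi.\tag{4}$$

The procedure works for any reward in $[0,1]$ and any restriction of the action sets. We maintain the invariant

$$0\le v(x)\le r(x,\pi(x))+\gamma P_{x,\pi(x)}v\quad\text{for all }x,$$

which implies $v\le v^\pi\le v^\star$. Start from $v=0$ and any allowed $\pi$. Run one epoch for each $u=H,H/2,H/4,\dots$ that exceeds $\epsilon'$. We show that an epoch turns $v^\star-v\le u$ into $v^\star-v\le u/2$.

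Let $v_0$ be the function at the start of the epoch, and compute $g=\mathsf{Low}(v_0,H,m_0)$. For $0\le t<\lceil2H\rceil$, compute $h_t=\mathsf{Low}(v_t-v_0,u,m_1)$ and set

$$v_{t+1}(x)=\max\Big\{v_t(x),\ \max_a\,[r+\gamma(g+h_t)](x,a)\Big\}.$$

Where the value increases, change $\pi(x)$ to the first maximizing action. The invariant persists, because $g+h_t\le Pv_t\le Pv_{t+1}$. In particular, $0\le v_t-v_0\le u$.

Let $P_\star$ and $r_\star$ be the kernel and reward of a deterministic stationary optimal policy. Let $s(x)$ be the standard deviation of $v^\star$ under $P_\star(x,\cdot)$. That of $v_0$ is at most $s(x)+u$, so (2) gives

$$v^\star-v_{t+1}\le\gamma P_\star(v^\star-v_t)+24\Big(\frac{\gamma s+u}{\sqrt{m_0}}+\frac H{m_0}+\frac{2u}{\sqrt{m_1}}\Big).\tag{5}$$

Since $\gamma P_\star v^\star=v^\star-r_\star$, we have $\gamma^2s^2\le\gamma P_\star[(v^\star)^2]-(v^\star)^2+2H$. Telescoping yields $\sum_t\gamma^tP_\star^t(\gamma^2s^2)\le2H^2$. By Cauchy–Schwarz, $\sum_t\gamma^tP_\star^t(\gamma s)\le\sqrt{2H^3}$.

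Iterating (5), the error at the end of the epoch is at most

$$e^{-2}u+24\Big(\frac{\sqrt{2H^3}+Hu}{\sqrt{m_0}}+\frac{H^2}{m_0}+\frac{2Hu}{\sqrt{m_1}}\Big)\le e^{-2}u+\frac{144\,u}{1000}<\frac u2.$$

This proves (4).

**Step 2: a candidate filter.** Let $\hat q=r+\gamma\,\mathsf{Low}(v,H,m_0)$. By (2) and (4), $0\le q^\star-\hat q\le2\epsilon'$. Define

$$N_0(x)=\{a:\hat q(x,a)\ge\max_{a'}\hat q(x,a')-2\epsilon'\}.$$

This set contains every optimal action, and each of its members has $\Delta(x,a)\le4\epsilon'$. Thus $N_0=N^\star$ if $\Delta_{\min}>\epsilon$.

**Step 3: certification.** Let $v^{\min}$ be the least value attainable by policies supported on $N_0$. With actions restricted to $N_0$ and reward $1-r$, the optimal value is $H-v^{\min}$. Running Step 1 on that problem gives a function $\underline v$ with $v^{\min}\le\underline v\le v^{\min}+\epsilon'$.

If $\underline v\ge v$ everywhere, output $N_0$. In this case $v^{\min}\ge v^\star-2\epsilon'$. Otherwise output $N(x)=\{\pi(x)\}$, which is $\epsilon'$-optimal by (4). If $N_0=N^\star$, then $\underline v\ge v^{\min}=v^\star\ge v$, so $N_0$ is output.

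There are $O(\log(2H/\epsilon))$ epochs. In each, the batch sizes of the calls at one pair add up to $m_0+\lceil2H\rceil m_1=O(H^3/\epsilon^2)$. Lemma 3.3 contributes two more logarithmic factors, which gives $n_0$. ∎

### Proof of Theorem 3.5

The suboptimality of $\bar\pi^\epsilon$ is at most $\epsilon/2+\beta H=\epsilon$. Averaging over $D$ gives $\mathbb EJ(\hat\pi_D)=J(\bar\pi^\epsilon)$. If $\epsilon<\Delta_{\min}$, then $\bar\pi^\epsilon$ follows $\pi^{\rm ref,\star}$ with probability at least $1-\beta$, which proves the last claim.

Run $\pi^N$ in the true MDP with fresh randomness. Given $D$, this is a run of $\hat\pi_D$. Unconditionally, it is a run of $\bar\pi^\epsilon$. If $W$ is its episode, then

$$I(W;Y)\le\mathbb E\,\mathrm{KL}\big(\mathbb P^{\pi^N}\,\|\,\mathbb P^{\rm uniform}\big)\le H\log A,$$

because the likelihood ratio is at most $A^{L+1}$. Theorem 3.2 gives the bound on $d_{\rm ep}$.

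Next, let $W$ indicate whether the return is at most $z$. Then $I(W;Y)\le\log2<1$. By Theorem 3.2, the two distribution functions differ at $z$ by at most $1/(2\sqrt K)$ in expectation. Integrating over $z\in[0,H]$ gives the bound on $d_{\rm ret}$. ∎

### Proof of Corollary 3.6

For a law $\mu$ on $\mathsf X\times\mathsf A$, let $\pi^\mu$ be its conditional action distribution, completed by $\pi^{\rm ref}$ on null states. If $\mu$ is a mixture of occupancy measures of stationary policies, then $\pi^\mu$ has occupancy measure $\mu$ [1, Appendix A]. In that case, the chain rule gives, for any $\mu'$,

$$\mathrm{KL}(\mathbb P^{\pi^\mu}\|\mathbb P^{\pi^{\mu'}})=H\sum_x\mu(x)\,\mathrm{KL}(\pi^\mu_x\|\pi^{\mu'}_x)\le H\,\mathrm{KL}(\mu\|\mu').\tag{6}$$

Let $\mu_D$ and $\bar\mu$ be the occupancy measures of $\hat\pi_D$ and $\bar\pi^\epsilon$. Set $\tilde\pi^\epsilon=\pi^{\bar\mu}$, so that $J(\tilde\pi^\epsilon)=J(\bar\pi^\epsilon)$. Theorem 3.2 with $W=(X_L,A_L)$ gives $\mathbb E\,\mathrm{KL}(\mu_D\|\bar\mu)\le\log(SA)/(2K)$. For $K=\lceil H\log(SA)/\delta^2\rceil$, (6) and Pinsker's inequality give $\mathbb E\,d_{\rm ep}(\pi^{\mu_D},\tilde\pi^\epsilon)\le\delta/2$.

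Roll out $n'=\lceil2SAH^3/(\epsilon\delta)^2\rceil$ episodes of $\hat\pi_D$, which takes at most $Hn'$ transitions on average. Count their final pairs, add one to every count, and normalize to obtain $\hat\mu$. Since $\mathbb E[1/(\mathrm{Bin}(n',p)+1)]\le1/((n'+1)p)$, Jensen's inequality gives

$$\mathbb E\,\mathrm{KL}(\mu_D\|\hat\mu)\le\log\frac{n'+SA}{n'+1}\le\frac{SA}{n'}.$$

By (6), the policy $\hat\pi=\pi^{\hat\mu}$ satisfies $\mathbb E\,d_{\rm ep}(\hat\pi,\pi^{\mu_D})\le\epsilon\delta/(2H)$. Both claims follow, using $|J(\pi)-J(\pi')|\le Hd_{\rm ep}(\pi,\pi')$ for the second. ∎

### Proof of Corollary 3.7

Replace the call at $(x,a)$ by $\sum_jc_j(x,a)\,\mathsf{Low}_{P_j}(f,u,m)$. Jensen's inequality and the law of total variance give $\sum_jc_j(x,a)\,\mathrm{sd}_{P_j}(f)\le\mathrm{sd}_{P_{x,a}}(f)$. So if the $M$ calls succeed, (2) holds at every pair simultaneously. The proofs of Theorems 3.4 and 3.5 then apply unchanged. ∎

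## B Proofs for Section 4

### Proof of Lemma 4.2

Let $\psi(\alpha)$ be the quantity to be bounded. For independent standard Gaussian vectors $Z,Z'$, set $U_j=Z\cos(j\alpha)+Z'\sin(j\alpha)$. Consecutive vectors have correlation $\cos\alpha$, so the triangle inequality gives $\psi(k\alpha)\le k\psi(\alpha)$.

Now let $U,U'$ have correlation $\cos\vartheta$, with $0<\vartheta\le\pi/2$. Gaussian hypercontractivity [24, Chapter 11] gives, for every Borel set $E$,

$$\Pr(U\in E,\ U'\in E)\le\Pr(U\in E)^{2/(1+\cos\vartheta)}=\Pr(U\in E)^{1+\tan^2(\vartheta/2)}.$$

Let $f_\omega(x)=Q_x(\omega)\mathbf 1[\langle\omega,x\rangle\ge bm]$. It vanishes outside a half-space of Gaussian measure $h\le\frac12e^{-b^2m/2}$. Apply the last display to the sets $\{f_\omega>t\}$ and integrate over $t>0$ to get

$$\mathbb E\min\{f_\omega(U),f_\omega(U')\}\le h^{\tan^2(\vartheta/2)}\,\mathbb Ef_\omega(U).$$

By hypothesis, replacing $Q$ by $f$ removes expected mass at most $1/20$. Hence

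$$1-\psi(\vartheta)=\sum_\omega\mathbb E\min\{Q_U(\omega),Q_{U'}(\omega)\}\le h^{\tan^2(\vartheta/2)}+\frac1{10}.$$

Let $\vartheta_0=\min\{\pi/3,\,2/(b\sqrt m)\}$. For $\vartheta\ge\vartheta_0$, the power of $h$ is at most $\max\{2^{-1/3},e^{-1/2}\}<0.8$, so $\psi(\vartheta)\ge0.1$.

Take $k=\lceil\vartheta_0/\alpha\rceil$. Then $\vartheta_0\le k\alpha\le\pi/3+1/2<\pi/2$ and $k\le3/(b\alpha\sqrt m)$. Thus $\psi(\alpha)\ge0.1/k\ge b\alpha\sqrt m/30$. ∎

### Proof of Theorem 4.1: upper bounds

Output $\hat\pi_D$. By Theorem 3.5 and the triangle inequality, $K=\lceil\delta^{-2}\rceil$ suffices for $d_{\rm ret}$, and $K=\lceil H\log A/\delta^2\rceil$ suffices for $d_{\rm ep}$.

Next, let $W$ be the deterministic policy that plays the first action of each $N(x)$. Its expected suboptimality is at most $\epsilon$, and $I(W;Y)\le S\log A$. Write $p_D=\mathrm{law}(W\mid D)$. For $K=\lceil4S\log A/\delta^2\rceil$, Theorem 3.2 gives $\mathbb E\,\mathrm{TV}(p_D,p_{D'})\le\delta/2$. The policy that draws $W$ from $p_D$ at the start of each episode gives the remaining bound for $d_{\rm ep}$.

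For $d_{\rm id}$, use correlated sampling [14]. Let the seed be an i.i.d. sequence of pairs $(w_j,t_j)$, with $w_j$ a uniform deterministic stationary policy and $t_j$ uniform in $[0,1]$. Output the first $w_j$ with $t_j<p_D(w_j)$, which has law $p_D$. Two runs agree if the first pair accepted by either is accepted by both. This fails with probability at most $2\,\mathrm{TV}(p_D,p_{D'})$.

In each case, $n=Kn_0$ satisfies the stated bound. ∎

### Proof of Theorem 4.1: lower bounds

Assume $H\ge1/b$, and set

$$\kappa=\frac{60\,\epsilon}{b^3H},\qquad\Theta=\Big\{\theta\in\mathbb R^m:\ \max_i|\theta_i|\le\frac1{2\kappa}\Big\}.$$

By decreasing the constant $c$ in the hypotheses, we can make $\delta$ and $\kappa\sqrt{\log(S/\delta)}$ smaller than any absolute constant.

**Step 1: the MDPs.** There are two absorbing states, a goal with reward $1$ and a sink. All other rewards are $0$. There are also $m$ stages, arranged either in one chain of length $\ell=m$ or in $m$ chains of length $\ell=1$. Each chain ends at the goal. We require $\ell\le bH$ and set $\rho=\ell/(bH)$. Unused states are absorbing and unreachable.

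Stage $i$ has states $x_i,y_i^+,y_i^-$. At $x_i$, action $1$ leads to $y_i^+$ and all other actions lead to $y_i^-$. At a $y$-state, the process falls into the sink with probability $o/(1+o)$. Otherwise it advances to the next stage, or to the goal, with probability $\rho$, and stays with probability $1-\rho$.

For action $1$, the odds $o$ are $(1-\kappa\theta_i)^2/H$ at $y_i^+$ and $1/H$ at $y_i^-$. For every other action they are $9/(4H)$. Thus $\theta_i$ affects only the pair $(y_i^+,1)$. For $\theta\in\Theta$, action $1$ is optimal at all $y$-states.

Call the same MDP with all odds equal to $0$ the *safe model*. There, the time $t_*$ needed to cross a chain has a law that does not depend on the policy, and $\mathbb Et_*=\ell(1+1/\rho)\le2bH$. For $\theta\in\Theta$ we have $\gamma/(1+o)\ge1-4/H$. So in the actual MDP, every $x_i$ has value at least $H(1-8b)\ge H/2$.

If $v'\geq H/2$ is the optimal value of the state that follows stage $i$, then a $y$-state of that stage whose action $1$ has odds $o$ has optimal value

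$$\frac{\gamma\rho\,v'}{o+1/H+\gamma\rho}.$$

The denominator is at most $2\rho$, and the odds at $y_i^+$ and $y_i^-$ differ by at least $3\kappa|\theta_i|/(2H)$. So the better choice at $x_i$ is the sign of $\theta_i$, and the other choice has

$$\Delta\ge\frac{3\gamma^2\kappa|\theta_i|}{16\rho}\ge\frac{bH\kappa}{6\ell}\,|\theta_i|.\tag{7}$$

**Step 2: reading signs from a policy.** Let $\mathrm{err}(\omega,\theta)=\sum_i|\theta_i|\mathbf 1[\omega_i\theta_i<0]$. For each distance, we choose $m\ge cB_d$ and assign to each policy a law $R_\pi$ on $\{\pm1\}^m$. This law will not depend on $\theta$, and for all $\theta\in\Theta$ it will satisfy

$$\mathrm{TV}(R_\pi,R_{\pi'})\le20\,d(\pi,\pi'),\tag{8}$$

$$R_\pi\big(\mathrm{err}(\omega,\theta)>bm\big)\le4b+\frac{60}{b^2H\kappa}\big(J^\star-J(\pi)\big).\tag{9}$$

*Exact agreement.* Use $m=\lfloor(S-2)/3\rfloor$ chains of length one, with $\nu_0$ uniform on the $x_i$. Let $\omega_i=1$ if $\pi$, started at $x_i$, plays action $1$ with probability above $1/2$, and let $\omega_i=-1$ otherwise. This is a function of $\pi$, so (8) holds. By (1) and (7), $J^\star-J(\pi)\ge bH\kappa\,\mathrm{err}/(12m)$, which gives (9).

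*Episodes.* Use one chain, started at $x_1$, with $m=\min\{\lfloor(S-2)/3\rfloor,\lfloor bH\rfloor\}$. Let $F$ be the set of episodes that visit the goal by time $H$. Draw an episode from its law $\mathbb P_\circ^\pi$ in the safe model. If it lies in $F$, let $\omega$ record its $m$ decisions. Otherwise let $\omega=(1,\dots,1)$. We have

$$\mathbb P^\pi_\circ(F^c)\le\Pr(t_*>H)+\Pr(L<t_*)\le4b.$$

For each episode $\mathbf e\in F$, we have $\mathbb P^\pi(\mathbf e)=\Lambda_\theta(\mathbf e)\mathbb P^\pi_\circ(\mathbf e)$, where $\Lambda_\theta(\mathbf e)$ is a product of at most $H$ factors $1/(1+o)$. This product does not depend on $\pi$, and it is at least $e^{-9/4}>1/10$. Therefore

$$\mathrm{TV}(R_\pi,R_{\pi'})\le\sum_{\mathbf e\in F}|\mathbb P_\circ^\pi(\mathbf e)-\mathbb P_\circ^{\pi'}(\mathbf e)|\le20\,d_{\rm ep}(\pi,\pi').$$

Likewise, (1) and (7) give $J^\star-J(\pi)\ge\frac{bH\kappa}{60m}\mathbb E_\circ^\pi[\mathbf 1_F\,\mathrm{err}]$. Markov's inequality gives (9).

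*Returns.* Use $m=1$, start at $x_1$, and replace $r$ by $1/4+r/2$, which halves the bound (7). Delete $y_1^-$. The actions that led to it now lead to one of two new absorbing states, with rewards $0$ and $1$. Choose their probabilities so that the values of these actions are unchanged. The result has six states.

Let $R_\pi(1)=w$ be the probability that the first action is $1$. After that action, the return lies in the interval $\frac14+\gamma[H/4,3H/4]$. After any other action, it lies at distance exactly $\gamma H/4$ from this interval. Distance to an interval is $1$-Lipschitz, so $d_{\rm ret}\ge\gamma|w-w'|/4$. This gives (8), and (9) follows from (1) and Markov's inequality.

**Step 3: simulating the data from a Gaussian.** Let $\mathcal L$ be $(\epsilon,\delta)$-reproducible with $n$ samples per pair. Set

$$\lambda_0=\frac{2n}H,\qquad s=\frac1{2\kappa\sqrt{\lambda_0}},\qquad\text{so that}\qquad s^2m=\frac{mH}{8\kappa^2n}.$$

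It suffices to prove that $s\sqrt m\le C_*\delta$, where $C_*=1260/b$. Suppose not. A learner can ignore extra samples, so we may double $n$ until

$$C_*\delta<s\sqrt m\le2C_*\delta.\tag{10}$$

Fix $\theta\in\Theta$, and let $V=\theta+sZ$ with $Z$ standard Gaussian. Then $2\sqrt{\lambda_0}-V_i/s$ has law $\mathcal N(2\sqrt{\lambda_i},1)$, where $\lambda_i=\lambda_0(1-\kappa\theta_i)^2\ge\lambda_0/4$.

We use the following result [25, Theorem 4]. If $X$ is Poisson with mean $\lambda$ and $T$ is independent and uniform on $[-\frac12,\frac12)$, then the squared Hellinger distance between the law of $2\,\mathrm{sgn}(X+T)\sqrt{|X+T|}$ and $\mathcal N(2\sqrt\lambda,1)$ is at most $C/\lambda$.

Rounding $\max\{z,0\}^2/4$ to the nearest integer recovers $X$ from this transform $z$. Apply this map to each $2\sqrt{\lambda_0}-V_i/s$. Squared Hellinger distance is subadditive over products. So the resulting counts are within total variation $C\sqrt{m/\lambda_0}$ of independent Poisson variables with means $\lambda_i$.

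Treat count $i$ as a number of falls into the sink. Add an independent Poisson number of survivals with mean $2n$, shuffle, and keep the first $n$ outcomes, padding arbitrarily if there are too few. With exact Poisson counts and at least $n$ outcomes, these are i.i.d. with odds $\lambda_i/(2n)=(1-\kappa\theta_i)^2/H$. By Chebyshev's inequality, there are too few with probability at most $2/n$.

The rest of the dataset can be generated without knowing $\theta$. We have thus built from $V$, by a rule independent of $\theta$, a dataset $\tilde D$ whose law is within total variation

$$\zeta\le C\sqrt{m/\lambda_0}+2m/n\le C'\kappa s\sqrt m\tag{11}$$

of the law of $D$. The last step uses $\sqrt{m/\lambda_0}=2\kappa s\sqrt m\le1$ and $\lambda_0\le2n$.

**Step 4: applying Lemma 4.2.** Draw $\theta$ from the standard Gaussian law. For small $c$,

$$\Pr(\theta\notin\Theta)\le2me^{-1/(8\kappa^2)}\le\delta.$$

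Let $V=\theta+sZ$ and $V'=\theta+sZ'$ with independent noises, and let $U,U'$ be these vectors divided by $\sqrt{1+s^2}$. Their correlation is $\cos\alpha=1/(1+s^2)$, where $s\le\alpha\le2s$. By (10), $\alpha\le1/(2\sqrt m)$ for small $c$. Let $Q_U$ be the average of $R_{\mathcal L(\tilde D,\xi)}$ over the simulation and the seed, given $U$.

For $\omega\sim Q_U$,

$$\langle\omega,V\rangle\ge\|\theta\|_1-2\,\mathrm{err}(\omega,\theta)-s\|Z\|_1.$$

We control the three terms, taking $c$ small.

- If $\|\theta\|_1<5bm$, then more than half of the coordinates have $|\theta_i|<10b$. Each does so with probability at most $8b$, so this event has probability at most $16b$.
- By (9), (11) and the choice of $\kappa$, we have $\Pr(\mathrm{err}>bm)\le5b+\zeta+\delta\le7b$.
- By Markov's inequality, $\Pr(s\|Z\|_1>bm)\le s/b\le b$.

So, with probability at least $1-24b>19/20$, we have $\langle\omega,V\rangle\ge2bm$ and hence $\langle\omega,U\rangle\ge bm$. Lemma 4.2 applies.

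Given $\theta$, the datasets simulated from $V$ and $V'$ are independent. Use the same seed for both. Convexity of total variation, (8), (11) and reproducibility then give

$$\frac b{30}\,s\sqrt m\le\mathbb E\,\mathrm{TV}(Q_U,Q_{U'})\le20\delta+2\zeta+\delta.$$

For small $\kappa$, (11) gives $2\zeta\le\frac b{60}s\sqrt m$. Thus $s\sqrt m\le1260\,\delta/b$, contradicting (10). We conclude that

$$n\ge\frac{mH}{8\kappa^2C_*^2\delta^2}\ge c\,\frac{B_dH^3}{\epsilon^2\delta^2}.\qquad∎$$

### Proof of Theorem 4.3

First consider an absorbing initial state whose two actions pay $g=\min\{\tau,1\}$ and $0$. Their $q^\star_\sigma$-values differ by $g$. So $\pi^{\tau,\sigma}$ plays the worse action with probability at least $1/(1+e)>1/4$, and loses at least $Hg/4$. Hence $g\le4\epsilon/H<1$, which means that

$$\tau\le4\epsilon/H.\tag{12}$$

Next consider an initial state with zero reward. Action $2$ leads to an absorbing state with reward $1/2$. Action $1$ leads to a state with reward $1$, which at each step falls into a zero-reward sink with probability $p$. After the first step the two actions are identical, so $q^\star_\sigma=q^\star$.

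Set $\kappa=10^4\tau\delta/H\le1/2$, and compare

$$p_0=\frac1{\gamma H}\qquad\text{with}\qquad p_1=(1-\kappa)p_0.$$

The risky state has value $H/2$ under $p_0$ and $H/(2-\kappa)$ under $p_1$. The advantage of action $1$ is therefore $0$ under $p_0$, and at least $\kappa H/5=2000\,\tau\delta$ under $p_1$. Let $w_0,w_1$ be its probabilities under $\pi^{\tau,\sigma}$. Since $(1+e^{-z})^{-1}\ge\frac12+\frac z5$ on $[0,1]$, we have $w_1-w_0\ge400\,\delta$.

In both MDPs, the stay in the risky state lasts at most $H/4$ steps with probability at least $1/10$. So the return distributions of the two actions are at Wasserstein distance at least $\gamma H/40\ge H/50$. Consequently, policies that first play action $1$ with probabilities $w,w'$ satisfy $|w-w'|\le50\,d_{\rm ret}$. They also satisfy $|w-w'|\le d_{\rm ep}$.

The learner's probability $\hat w$ thus has $\mathbb E|\hat w-w_j|\le50\,\delta$ under $p_j$. Comparing $\hat w$ with $w_0+200\,\delta$ identifies $j$ with error probability at most $1/4$ in each case. The two data laws are then at total variation distance at least $1/2$, so their KL divergence is at least $1/2$ by Pinsker's inequality.

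These laws differ only in $2n$ Bernoulli draws. Hence

$$\frac12\le\frac{2n(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{4n\kappa^2}H.$$

So $n\ge cH^3/(\tau\delta)^2$, and (12) completes the proof. ∎
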